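# Identified but Not Learnable: The Exact Limit of Off-Policy Evaluation with Rewards Missing Not at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

When logged rewards are missing not at random (MNAR), the next state can serve as a shadow variable, and a completeness condition then identifies the value of a target policy. We show that this does not make the value learnable. For every estimator there is a fixed, complete Markov decision process (MDP) on which, at infinitely many sample sizes, the expected error is essentially the worst-case error of imputing zero. We determine this irreducible error exactly near every MDP with continuous positive densities. It is half the width of the sharp sensitivity interval in the limit of vanishing unobserved confounding, and also half the gap between upper and lower bridge functions. Conversely, one linear-programming estimator is consistent whenever that gap is zero, with no completeness, realizability or ill-posedness condition. We also derive sharp sensitivity bounds at positive levels of confounding, with finite-sample guarantees. As a corollary, nonparametric instrumental variable regression has no universally consistent estimator under completeness.

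## 1 Introduction

Off-policy evaluation (OPE) is used to judge a decision rule from historical records before it is deployed. In health care and marketing, whether an outcome enters those records often depends on the outcome itself. Averaging the recorded rewards then gives a bias that more data do not remove.

Wei, Qu and Miao (2026) address this problem for policies that may react to past missingness, using the next state as a shadow variable. Their identification theorem rests on positivity and completeness. It also uses a regularity condition of Picard type, which supplies a bridge function $b$ with $\mathbb E[b(S_t,A_t,S_{t+1})\mid R_t,S_t,A_t]=R_t$. Their estimation theorem needs considerably more, including realizability in known function classes and a finite measure of ill-posedness. They leave sensitivity to unobserved confounding of the missingness as an open problem.

We ask when an identified value can be learned at all. For a bounded outcome missing at random, positivity is enough, because regression has universally consistent estimators (Stone, 1977). For shadow variables, the negative results we know concern testing or guarantees that are uniform over distributions. They allow an estimator that converges, however slowly, in every identified model. We prove that there is none, and that the obstruction is measured exactly by sensitivity to confounding.

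1. **Sharp sensitivity bounds (Theorem 3.1).** We find the identified interval for the policy value when a confounder can change the odds of missingness by a factor $e^\gamma$. Let $\Delta$ be its limiting width as $\gamma\downarrow0$. A bridge forces $\Delta=0$. Completeness does not.
2. **Consistency when $\Delta=0$ (Theorem 5.1).** We fit the least confounded explanation of a histogram and run fitted Q-evaluation (FQE).
3. **The irreducible error is $\Delta/2$ (Theorem 5.2).** This is the main result. The MDP is held fixed while the sample size grows. The result holds with propensities bounded away from zero and one. It also holds, separately, with infinitely differentiable densities.
4. **Instrumental variables (Corollary 5.5).** The impossibility carries over to the model of Newey and Powell (2003).

Appendix A discusses related work. The remaining appendices contain the proofs.

## 2 Preliminaries

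Consider an episodic MDP with horizon $T$, state space $\mathcal S=[0,1]^d$, finitely many actions and rewards in $[-1,1]$. Write $x=(t,s,a)\in\mathcal X$ for a *context* and $z$ for the next state. The indicator $O_t$ equals one when $R_t$ is recorded. Given the context, $(R_t,O_t,S_{t+1})$ is independent of the past.

The data are $n$ independent trajectories $(S_t,A_t,O_t,O_tR_t,S_{t+1})_{t\le T}$ from a behavior policy $\pi^b_t(a\mid s)$. The target policy $\pi_t(a\mid S_t,O_{t-1})$, with $O_0=0$, is arbitrary. Both policies and the initial distribution are fixed throughout, and we treat the initial distribution as known.

The observed law is described by two functions:

$$q(x,r,z)\,dr\,dz=P(O_t=1,\,R_t\in dr,\,S_{t+1}\in dz\mid x),$$
$$m(x,z)\,dz=P(O_t=0,\,S_{t+1}\in dz\mid x).$$

**Assumption 2.1 (Regularity).** The functions $q$ and $m$ are continuous and positive. The initial density and the behavior probabilities are bounded away from zero. The probability of recording, given $(x,R_t,S_{t+1})$, is positive.

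This assumption is in force throughout. The distance $D(M,M')$ between two MDPs is the larger of $\|\log(q/q')\|_\infty$ and $\|\log(m/m')\|_\infty$.

Let $\lambda(x,r,z)$ be the odds that the reward is missing given $(x,r,z)$. Put $K_q\lambda=\int\lambda q\,dr$, and $K_q\tau=\int q\,\tau(dr)$ for a measure $\tau$. Then

$$K_q\lambda=m,\qquad \bar r(x)=\iint r\,(1+\lambda)\,q\,dr\,dz,\qquad V(\pi)=\int\bar r\,d\omega. \tag{1}$$

Here $\omega$ is the occupancy measure of contexts under $\pi$, with total mass $T$. It depends only on the law of $(S_{t+1},O_t)$ given $x$, so it is determined by $(q,m)$.

**Definition 2.2 (Completion and level).** In a given context, a *completion* of $(q,m)$ is a measurable $\lambda(r,z)\ge0$ with $K_q\lambda=m$. Its mean reward is given by (1). A function $\lambda$ has *level* $\gamma$ if $\rho(r)\le\lambda(r,z)\le e^\gamma\rho(r)$ for some $\rho$. An MDP has level $\gamma$ if its true odds have level $\gamma$ in every context.

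This is a sensitivity model in the style of Rosenbaum (2002). Suppose that $O_t\perp S_{t+1}\mid x,R_t,U_t$ for a hidden per-step confounder $U_t$, which changes the odds of missingness by at most a factor $e^\gamma$. Then $\lambda$ is an average of those odds and has level $\gamma$.

Level zero is the exclusion restriction $O_t\perp S_{t+1}\mid x,R_t$. We call such an MDP a *shadow model*. Its odds are $\rho(x,r)$ and its propensity is $e=1/(1+\rho)$.

**Definition 2.3 (Completeness).** A shadow model is *complete* if, for almost every $x$, the maps $h\mapsto\int hq\,dr$ and $g\mapsto\int gq\,dz$ are injective on $L^1$.

This implies the relevance condition and both completeness conditions of Wei et al. (2026), which involve only square-integrable functions. In a complete model, $K_q\rho=m$ has exactly one solution, so $V(\pi)$ is identified.

## 3 Identification

Suppose that the true MDP has level $\gamma_0$. For $\gamma\ge\gamma_0$, let $r^-_\gamma(x)$ and $r^+_\gamma(x)$ be the infimum and supremum of the mean reward over completions of level $\gamma$. For $\gamma>\gamma_0$, put $V^\pm_\gamma=\int r^\pm_\gamma\,d\omega$. A subscript $\gamma+$ denotes the limit from the right.

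Let $\psi_\gamma(y)=\max(y,e^\gamma y)$. A bounded function $b(z)$ is an *upper bridge of level $\gamma$* in context $x$ if

$$\int\psi_\gamma\big(r-b(z)\big)\,q(x,r,z)\,dz\le0\quad\text{for all }r.$$

For a *lower bridge*, replace $r-b$ by $b-r$. In a shadow model, the conditions at level zero read $\mathbb E[b\mid x,R_t]\ge R_t$ and $\mathbb E[b\mid x,R_t]\le R_t$.

**Theorem 3.1 (Sharp sensitivity bounds).**

(a) For $\gamma>\gamma_0$, the values of $\pi$ in the MDPs of level $\gamma$ with observed law $(q,m)$ form an interval with endpoints $V^-_\gamma$ and $V^+_\gamma$.

(b) For $\gamma\ge\gamma_0$,
$$r^+_{\gamma+}(x)=\inf_b\ \mathbb E\big[O_tR_t+(1-O_t)\,b(S_{t+1})\mid x\big],$$
where $b$ ranges over upper bridges of level $\gamma$. Likewise, $r^-_{\gamma+}(x)$ is the supremum over lower bridges. For $\gamma>\gamma_0$ we have $r^\pm_{\gamma+}=r^\pm_\gamma$.

For a shadow model $M$, define the *bridge gap*

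$$\Delta(M)=V^+_{0+}-V^-_{0+}.$$

By (a), this is the ambiguity caused by arbitrarily weak confounding. By (b), it is the gap between the best upper and lower bridge imputations.

**Proposition 3.2 (A bridge closes the gap).** Suppose that a shadow model has an integrable bridge $b$ in context $x$. Then $B(x)=\sup_r\mathbb E[\,|b-r|\mid x,R_t=r]$ is finite, and
$$|r^\pm_\gamma(x)-\bar r(x)|\le(e^\gamma-1)B(x).$$
If a bridge exists in almost every context, then $\Delta=0$.

## 4 Estimation

We estimate $(q,m)$ by histograms and solve the identification problem for the estimates.

**Algorithm 1: Least-confounded FQE**

1. **Histograms.** Cut each state coordinate and the reward range into bins of length $h=1/\lceil n^{1/(2d+3)}\rceil$. In each context bin, form the conditional histograms $\hat q$ and $\hat m$. If a cell is empty, output zero.
2. **Completions.** In each context bin, consider the piecewise constant $(\lambda,\rho)$ with
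$$K_{\hat q}\lambda=\hat m,\qquad 0\le\rho\le\lambda\le e^\gamma\rho. \tag{2}$$
For fixed $\gamma$, these are finitely many linear constraints.
3. **Bounds.** Minimize and maximize $\iint r(1+\lambda)\hat q$ subject to (2), to obtain $\hat r^\pm_\gamma$.
4. **Point estimate.** Find the smallest $\gamma\ge0$ for which (2) is feasible. Let $\hat r$ be the mean reward of any solution at that $\gamma$.
5. **Bellman recursion.** Evaluate $\pi$ under the histogram kernel of $(S_{t+1},O_t)$. The rewards $\hat r^\pm_\gamma$ give $\widehat V^\pm_\gamma$, and the reward $\hat r$ gives $\widehat V$.

## 5 Theoretical results

### 5.1 Policy value estimation error bound

Let $\epsilon_n$ be the distance $D$ between $(\hat q,\hat m)$ and $(q,m)$. Let $w(h)$ be the largest oscillation of $\log q$ or $\log m$ over a cell.

**Theorem 5.1 (Consistency and error bounds).** Almost surely $\epsilon_n\to0$. With probability at least $1-\zeta$,
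$$\epsilon_n\le w(h)+C\sqrt{\frac{\log(n/\zeta)}{nh^{2d+1}}},$$
provided that the last term is at most one. The constant $C$ depends on the MDP. When $\epsilon_n\le1$, the following hold.

(a) If the MDP has level $\gamma_0<\gamma$ and $8\epsilon_n\le\gamma-\gamma_0$, then
$$|\widehat V^\pm_\gamma-V^\pm_\gamma|\le Th+T\epsilon_n\Big(T+10+\frac{16}{\gamma-\gamma_0}\Big).$$

(b) In a shadow model, $\widehat V$ is within $T(T+2)\epsilon_n$ of the interval $[V^-_{8\epsilon_n},V^+_{8\epsilon_n}]$. In particular, $\widehat V\to V(\pi)$ almost surely whenever $\Delta=0$.

Under Assumption 2.1, the existence of a bridge therefore suffices for consistency. The bridge need not be unique, smooth or contained in a known class. If $B(x)$ is bounded, the error is $O(\epsilon_n)$, however ill-posed the bridge equation is.

### 5.2 The irreducible error

We consider two classes of complete shadow models.

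- In $\mathcal M_c$, the propensity is continuous on $\mathcal X\times[-1,1]$ with values in $(0,1)$. It is therefore bounded away from zero and one.
- In $\mathcal M_s$, the functions $q$ and $m$ are $C^\infty$, and the propensity is $C^\infty$ on $\mathcal X\times[-1,1)$ with values in $(0,1)$.

For either class $\mathcal M$ and any shadow model $M_0$, define

$$\mathcal E_\delta(M_0)=\inf_{(\widehat V_n)}\ \sup_{M\in\mathcal M:\,D(M,M_0)\le\delta}\ \limsup_{n\to\infty}\ \mathbb E_M\big|\widehat V_n-V_M(\pi)\big|.$$

The infimum is over all sequences of estimators, which may depend on $M_0$ and $\delta$. The limit in $n$ is inside the supremum. An estimator that is consistent in each model, at any speed, would therefore give $\mathcal E_\delta=0$.

**Theorem 5.2 (Exact irreducible error).** For every shadow model $M_0$, every target policy and either class,
$$\mathcal E_\delta(M_0)\ge\tfrac12\Delta(M_0)\ \text{ for all }\delta>0,\qquad\lim_{\delta\downarrow0}\mathcal E_\delta(M_0)=\tfrac12\Delta(M_0).$$
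If the one-step law of $M_0$ does not depend on the context, the same holds with $\mathcal M$ restricted to such models.

**Corollary 5.3 (No consistent estimator).** Fix $p\in(0,1)$, $\eta>0$ and either class. For every sequence of estimators, the class contains a model whose missing rates are all within $\eta$ of $p$ and in which
$$\limsup_{n\to\infty}\mathbb E|\widehat V_n-V(\pi)|\ge pT-\eta.$$
The class also contains models with such missing rates and $\Delta\ge2pT-\eta$.

The corollary applies even when $\pi=\pi^b$. The number $pT$ is the half-width of the bounds of Manski (1989), which make no use of a shadow variable.

A known bound on the odds restores consistency. So does the combination of bounded odds and smoothness.

**Proposition 5.4.** There is a consistent estimator over each of the following classes of complete shadow models:

(i) $\rho\le L$ for a known $L$;

(ii) $\rho$ is bounded and $q,m$ are Hölder continuous, with all constants and exponents unknown.

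The table records whether a consistent estimator exists over the complete models of each type.

| Densities | $e>0$ | $\inf e>0$, bound unknown | $\inf e>0$, bound known | Bridge exists |
|---|---|---|---|---|
| Continuous | no | no | yes | yes |
| $C^\infty$ | no | yes | yes | yes |

### 5.3 Instrumental variable regression

**Corollary 5.5.** Consider the laws of $(Y,W,Z)$ on $\{0,1\}\times[-1,1]\times[0,1]$ such that:

- $(W,Z)$ has a continuous positive density;
- $\mathbb E[f(W)\mid Z]=0$ implies $f=0$ for integrable $f$;
- $\mathbb E[Y-f_0(W)\mid Z]=0$ for a continuous $f_0$.

No estimator based on i.i.d. samples converges to $f_0$ in $L^1$, in probability, under all these laws.

## 6 Conclusion and Discussion

Completeness decides whether the observed law determines the missing rewards. The bridge gap decides how accurately the value can be guaranteed near a given model as the data grow. The Picard condition of Wei et al. (2026) thus has a statistical role: under Assumption 2.1 it gives consistency by itself, and without it completeness does not.

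Our analysis assumes continuous positive densities on a compact space, and confounders that do not persist across steps. The rates in Theorem 5.1 are not claimed to be optimal. The hard models come from a category argument and depend on the estimator. We do not claim that they are typical.

## A Related Work

**Shadow variables.** Identification under completeness is due to D'Haultfœuille (2010) and Miao et al. (2015). Li et al. (2023) show that a bridge identifies the mean and is necessary for regular root-$n$ estimation. Their estimator, like those of Kallus et al. (2021) and Bennett et al. (2023), places the nuisance functions in known classes. Theorem 5.2 concerns consistency at any rate.

**Bounds.** Chen et al. (2026) give linear-programming bounds for discrete outcomes with an incomplete shadow variable. Bücker (2026) studies vanishing relevance and its interplay with exclusion. Asymmetric functions like $\psi_\gamma$ arise in the treatment-effect bounds of Yadlowsky et al. (2022).

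**Impossibility results.** Canay et al. (2013) show that completeness is untestable, by approximating complete laws with incomplete ones. Andrews (2017) shows that completeness is generic. Robins and Ritov (1997) rule out uniform consistency in a problem where pointwise consistency is possible. Maclaren and Nicholson (2019) argue that identification should be supplemented by stability. To our knowledge, the nonexistence of a pointwise consistent estimator in complete shadow or instrumental variable models is new, as is the exact error.

**Techniques.** Topological obstructions to consistency go back to Le Cam and Schwartz (1960) and Dembo and Peres (1994). The smooth case of Theorem 5.2 has a deterministic relative in the injective integral operators with non-regularizable inverses of Menikhes (1978). Perturbing two nuisance functions with the same random signs is a device of Robins et al. (2009).

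## B Proofs of Theorem 3.1 and Proposition 3.2

### Part A: Sharpness

By Lemma F.2, $r^\pm_\gamma$ is continuous in $x$ and $\gamma$ for $\gamma>\gamma_0$. The attainable values lie in $[V^-_\gamma,V^+_\gamma]$. They form an interval, because the completions of level $\gamma$ form a convex set.

Partition $\mathcal X$ into finitely many sets on which $\log q$ and $\log m$ vary with $x$ by at most $\epsilon$. At one point of each set, take a nearly optimal completion of level $\gamma-4\epsilon$. Transfer it to the rest of the set by Lemma F.1. This gives a measurable family of completions of level $\gamma$ whose value is at least $V^+_\gamma-O(\epsilon)$. The lower endpoint is symmetric.

### Part B: Duality

Fix $x$. Put $L(\lambda)=\iint r\lambda q$, and let $J$ be the infimum of $\int bm$ over upper bridges of level $\gamma$. We must show that $r^+_{\gamma+}=\iint rq+J$.

Let $b$ be such a bridge, and let $\lambda$ be a completion of level $\gamma'\ge\gamma$ with lower envelope $\rho$. Since $\iint\rho q\le1$,
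$$L(\lambda)-\int bm=\iint(r-b)\lambda q\le\iint\rho\,\psi_{\gamma'}(r-b)\,q\le(e^{\gamma'}-e^\gamma)(1+\|b\|_\infty).$$
This proves one inequality and shows that $J\ge-1$.

For the other inequality, let $\mathcal C$ be the convex cone of integrable $\lambda\ge0$ of level $\gamma$. The supremum of $\iint(r-b)\lambda q$ over $\mathcal C$ is zero if $b$ is an upper bridge, and infinite otherwise.

We use the minimax theorem of Fan (1953). If a function on a product of convex sets is affine in each argument, and continuous in one argument that ranges over a compact set, then infimum and supremum may be exchanged. With the weak\* compact ball $\|b\|_\infty\le k$, this gives
$$\sup_{\lambda\in\mathcal C}\big\{L(\lambda)-k\|K_q\lambda-m\|_1\big\}=\min_{\|b\|_\infty\le k}\ \sup_{\lambda\in\mathcal C}\Big\{\int bm+\iint(r-b)\lambda q\Big\}\ge J.$$
Now $L(\lambda)\le1+\|K_q\lambda-m\|_1$. Hence near-maximizers $\lambda_k$ satisfy $\|K_q\lambda_k-m\|_1\to0$ and $\liminf L(\lambda_k)\ge J$.

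Partition $\mathcal S$ into cubes on which $\log q$ and $\log m$ vary with $z$ by at most $\epsilon$. For $z$ in a cube $A$, set
$$\lambda'_k(r,z)=\frac{m(z)}{q(r,z)}\cdot\frac{\int_A\lambda_k(r,z')q(r,z')\,dz'}{\int_AK_q\lambda_k}.$$
This is a completion, and $L(\lambda_k')-L(\lambda_k)\to0$. For large $k$, it is within a factor $e^{\pm3\epsilon}$ of the average of $\lambda_k(r,\cdot)$ over $A$, so it has level $\gamma+6\epsilon$. Thus $r^+_{\gamma+6\epsilon}\ge\iint rq+J$, and we let $\epsilon\downarrow0$. Changing the sign of the reward gives the lower bound. ∎

### Part C: Exact bridges

The quantity $B(x)$ is finite because $q$ is bounded above and below. The bridge equation says that $\int(r-b)q\,dz=0$, so $\bar r=\iint rq+\int bm$. Consider a completion of level $\gamma$ with lower envelope $\rho$. Its mean reward differs from $\bar r$ by
$$\iint(r-b)\lambda q=\iint(r-b)(\lambda-\rho)q.$$
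This is at most $(e^\gamma-1)B(x)$ in absolute value. Bounded convergence gives $\Delta=0$. ∎

## C Proof of Theorem 5.1

Under Assumption 2.1, each cell has probability at least $ch^{2d+1}$, and there are $O(n)$ cells. Each cell count is binomial. By the multiplicative Chernoff bound and a union bound, all counts have relative error $O\big(\sqrt{\log(n/\zeta)/(nh^{2d+1})}\big)$ with probability at least $1-\zeta$. With expected counts in place of counts, each histogram is a weighted average of $q$ or $m$ over the cell. This proves the bound on $\epsilon_n$. Taking $\zeta=n^{-2}$ gives almost sure convergence.

Averaging $\lambda$ and $\rho$ over bins turns any completion of $(\hat q,\hat m)$ into a solution of (2) of the same level. It preserves the mass of each reward bin, so it changes the mean reward by at most $h$. Part (a) now follows from Lemma F.2 and the occupancy bound in Lemma F.1.

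For (b), fix $x$. By Lemma F.1, the true odds transfer to a completion of $(\hat q,\hat m)$ of level $4\epsilon_n$. So the solution chosen in Step 4 has level $4\epsilon_n$. Transferring it back gives a completion of $(q,m)$ of level $8\epsilon_n$, with mean reward within $2\epsilon_n$ of $\hat r(x)$. Integrate over $\omega$ and use the occupancy bound. Finally, $[V^-_\gamma,V^+_\gamma]$ contains $V(\pi)$, and its width tends to $\Delta$ as $\gamma\downarrow0$. ∎

## D Proof of Theorem 5.2

For the upper bound, let $D(M,M_0)\le\delta\le1$. By Lemma F.1, $V_M(\pi)$ is within $T(T+2)\delta$ of the interval $[V^-_{4\delta},V^+_{4\delta}]$ of $M_0$. The constant estimator equal to its midpoint gives $\limsup_{\delta\downarrow0}\mathcal E_\delta\le\Delta(M_0)/2$.

For the lower bound, we build a family of low-value models. In each of them, the missing transitions are also explained by one atomic measure of high value. Baire's theorem makes the estimator uniformly accurate on an open part of the family. We then construct a single complete, high-value model that this open part imitates at every sample size.

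Fix $\delta$ and a sequence of estimators, clipped to $[-T,T]$. Let $\ell$ be the supremum in the definition of $\mathcal E_\delta$ for this sequence. Write $(q_0,m_0)$ for the observed law of $M_0$. The bounds $r^\pm$ and $V^\pm$ below refer to $M_0$. Let $\eta>0$ be small. Constants in $O(\eta)$ depend only on $M_0$.

We use two Fréchet spaces, $\mathsf Q$ for $q$ and $\mathsf R$ for $\rho$.

- **Case (c).** Both are spaces of continuous functions with the supremum norm.
- **Case (s).** $\mathsf Q$ is $C^\infty(\mathcal X\times[-1,1]\times\mathcal S)$. The space $\mathsf R$ consists of the $\rho\in C^\infty(\mathcal X\times[-1,1))$ for which $x\mapsto\rho(x,\cdot)$ is $C^\infty$ into $L^1$. It carries both families of seminorms.

In both cases, functions that are polynomial for each $(t,a)$ are dense in $\mathsf Q$. We call them polynomials.

A positive pair $(q,\rho)$ defines a shadow model once $q$ is divided by $\iint(1+\rho)q\,dr\,dz$. Its value is continuous in $(q,\rho)$. So is the law of $n$ trajectories, in total variation.

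### D.1 Completeness with prescribed null measures

**Lemma D.1.** Let each of $\tau_1,\dots,\tau_k$ be an element of $\mathsf R$ plus a finite sum $\sum_ic_i(x)\delta_{r_i}$, with smooth $c_i$ and $r_i\in(-1,1)$. Suppose that their atomic parts are linearly independent at every $x$. Among the $q\in\mathsf Q$ with $K_q\tau_j=0$ for all $j$, a dense set has the following property:

(∗) For almost every $x$, the null space of $K_q$ on signed measures is the span of the $\tau_j$, and $\beta\mapsto\int q\,\beta(dz)$ is injective on signed measures.

Property (∗) implies completeness.

*Proof.* No nonzero combination of the $\tau_j$ is absolutely continuous, which gives the last statement.

Place a narrow smooth bump of height one at each atom. As the bumps narrow, the matrix of their integrals against the $\tau_j$ converges uniformly in $x$ to the matrix of atomic weights. So it has rank $k$. Its left inverse gives combinations $f_j(x,r)$ of the bumps with $\int f_i\,d\tau_j=\mathbf 1\{i=j\}$. All the $f_j$ vanish on a common interval. The map
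$$\Pi q=q-\sum_jf_j\,K_q\tau_j$$
is a continuous projection of $\mathsf Q$ onto the kernels that annihilate every $\tau_j$. For such kernels, the first part of (∗) means injectivity on the space $H_x$ of measures that annihilate every $f_j(x,\cdot)$.

Enumerate the multi-indices as $\alpha(0),\alpha(1),\dots$, and define the entire function
$$G(r,z)=\sum_{j\ge0}\frac{r^jz^{\alpha(j)}}{j!\,|\alpha(j)|!}.$$
This kernel is injective on measures in both directions, since all moments of a null measure vanish. On $H_x$ we have $K_{\Pi G}=K_G$, so $K_{\Pi G}$ is injective there. If $\int\Pi G\,\beta(dz)=0$, then the entire function $\int G\,\beta(dz)$ vanishes on an interval, so $\beta=0$.

If a linear map $A$ has finite rank and $B$ is injective, then $A+uB$ is injective for all but finitely many $u$. Indeed, for $u\ne0$ a null vector lies in the finite-dimensional space $B^{-1}(\operatorname{ran}A)$. On that space, $-u$ is an eigenvalue of $B^-A$, where $B^-$ is a fixed left inverse of $B$. Hence, for a polynomial $p$ and each $x$, the kernel $\Pi p+u\Pi G$ has both injectivity properties for all but finitely many $u$.

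The set of $(x,q)$ at which either property fails is a countable union of closed sets. To see this, require a null measure of norm at most one whose $j$th moment is at least $1/l$ in absolute value. For fixed $j$ and $l$, this condition is closed by weak\* compactness. Fubini's theorem therefore applies, and $\Pi p+u\Pi G$ satisfies (∗) for almost every $u$. Let $p\to q$ and $u\to0$. ∎

### D.2 A family of low-value models

For a positive measure $\tau$, write $v_x(\tau)=\iint r\,q_0\,(dr+\tau(dr))\,dz$. We claim that there are a smooth positive $\rho_1$ on $\mathcal X\times[-1,1]$ and a finite sum $\mu=\sum_ic_i(x)\delta_{r_i}$, with smooth $c_i\ge0$ and rational $r_i\in(-1,1)$, such that in every context
$$\begin{aligned}\|K_{q_0}\rho_1-m_0\|_\infty&<\eta,& v_x(\rho_1)&<r^-_{0+}(x)+\eta,\\ \|K_{q_0}\mu-m_0\|_\infty&<\eta,& v_x(\mu)&>r^+_{0+}(x)-\eta.\end{aligned}\tag{3}$$

Take $\gamma>0$ much smaller than $\eta$. In a given context, let $\rho$ be the lower envelope of a nearly maximal completion of level $\gamma$. Then $e^{-\gamma}m_0\le K_{q_0}\rho\le m_0$. So $\rho$ satisfies the second line of (3), even with $r^+_\gamma$ in place of $r^+_{0+}$.

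These strict inequalities survive a weak approximation of $\rho$ by atoms. They persist in nearby contexts, because $r^+_\gamma$ is continuous. Both conditions are convex, so a smooth partition of unity gives $\mu$. The construction of $\rho_1$ is the same, with minimal completions and smooth positive approximants.

By (3), the masses of $\mu$ and $\rho_1$ lie in an interval $[c_0,C_0]\subset(0,\infty)$ that depends only on $M_0$. Choose $\varphi\in C_c^\infty(-1,1)$ with $0\le\varphi\le1$, $\varphi(r_i)=1$ and $\int\varphi\rho_1\,dr<c_0/2$. When $\sup_x\|\rho-\rho_1\|_1<\eta<c_0/4$, define
$$\Pi_\rho q=q-\varphi\,\frac{K_q(\mu-\rho)}{\int\varphi\,d(\mu-\rho)}.$$
The denominator is at least $c_0/4$. This kernel is continuous in $(q,\rho)$ and annihilates $\mu-\rho$.

Let $q_1=\Pi_{\rho_1}p$, where $p$ is a polynomial within $\eta$ of $q_0$. Then $\|q_1-q_0\|_\infty=O(\eta)$. With $c=\frac12\min\rho_1$, put
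$$\mathcal F=\Big\{(q,\rho)\in\mathsf Q\times\mathsf R:\ K_q\rho=K_q\mu,\ \ \rho\ge c,\ \ \|q-q_1\|_\infty<\eta,\ \ \sup_x\|\rho-\rho_1\|_1<\eta\Big\}.$$
This is a nonempty, relatively open subset of a closed set, so it is completely metrizable. By (3) and Lemma F.1, every model $M$ in $\mathcal F$ satisfies
$$D(M,M_0)=O(\eta)\le\delta,\qquad V_M(\pi)\le V^-_{0+}+O(\eta). \tag{4}$$

### D.3 Uniform accuracy on an open set

Let $\mathcal F^\circ$ be the set of pairs in $\mathcal F$ that satisfy (∗) with the single measure $\mu-\rho$. It is dense by Lemma D.1.

It is also a $G_\delta$ set. The first part of (∗) is equivalent to injectivity on the measures that annihilate $\varphi$. As in Lemma D.1, the failure set in $(x,q)$ is then a countable union of closed sets. For each of these, the measure of the section at $q$ is upper semicontinuous in $q$ by Fatou's lemma. So that measure vanishes on a $G_\delta$ set.

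The sets
$$A_k=\big\{M\in\mathcal F:\ \mathbb E_M|\widehat V_n-V_M(\pi)|\le\ell+\eta\ \text{ for all }n\ge k\big\}$$
are closed. They cover $\mathcal F^\circ$, because its models belong to $\mathcal M$ and satisfy (4). By Baire's theorem, some $A_{n_0}$ contains a nonempty relatively open set $U$. Thus
$$\mathbb E_M\widehat V_n\le V^-_{0+}+\ell+O(\eta)\qquad\text{for all }M\in U,\ n\ge n_0. \tag{5}$$

Take a point of $U$ and add a small positive constant to $\rho$. Then replace $q$ by $\Pi_\rho p$ for a nearby polynomial $p$. This gives $(q,\rho)\in U$ with $\inf\rho>c$, such that all the functions $q(x,\cdot,z)$ lie in one finite-dimensional space
$$\mathcal W=\operatorname{span}\{1,r,\dots,r^j,\varphi\}.$$
Choose open neighborhoods $\mathcal N_q$ of $q$ and $\mathcal N_\rho$ of $\rho$ such that every pair in $\mathcal N_q\times\mathcal N_\rho$ satisfying the first two constraints of $\mathcal F$ lies in $U$.

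### D.4 A complete model of high value

For a measure $\tau$, let $P\tau\in\mathcal W$ be the function that has the same integrals as $\tau$ against $\mathcal W$. Then $K_qP\tau=K_q\tau$. Let $\tilde\mu$ be a narrow mollification of $\mu$, and set
$$\rho^*=\eta\rho+(1-\eta)\big[\tilde\mu+P(\mu-\tilde\mu)\big].$$
Then $K_q\rho^*=K_q\mu$. As the mollification narrows, $P(\mu-\tilde\mu)\to0$ uniformly. Fix it so narrow that $\inf\rho^*>0$ and $v_x(\rho^*)\ge r^+_{0+}(x)-O(\eta)$ for all $x$.

Choose $r_*<1$ to the right of the support of $\varphi$, and $a>0$. Define perturbations $\rho_N$ of $\rho$ as follows.

- **Case (s).** Let $\rho_N=\rho+a(\kappa_N-P\delta_{r_*})$, where $\kappa_N$ is a smooth probability density supported within $1/N$ of $r_*$. A basic neighborhood in $\mathsf R$ restricts pointwise derivatives only for $r\le r_0$, for some $r_0<1$. Otherwise it restricts only $L^1$ norms. Take $r_*$ larger than the $r_0$ of such a neighborhood inside $\mathcal N_\rho$.
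- **Case (c).** Cut $[-1,1]$ into $N$ equal cells, along values of $N$ for which every $r_i$ is an endpoint. On each cell, let $s_N$ be one full period of a unit sine wave, multiplied by an independent random sign. Then $s_N$ is continuous, has integral zero on each cell, vanishes at each $r_i$, and satisfies $\int s_N^2=1$. Let $\rho_N=\rho+as_N$.

In both cases, fix $a$ so small that $\rho_N\in\mathcal N_\rho$ and $\rho_N\ge c$ for all large $N$ and all signs.

The operator $K_q$ annihilates both
$$\tau_1=\mu-\rho^*\qquad\text{and}\qquad\tau_2=\mu-\rho-a(\delta_{r_*}-P\delta_{r_*}).$$
Their atomic parts are linearly independent. Lemma D.1 gives a complete kernel $q^*$, as close to $q$ as we wish, that also annihilates both. Put $F=K_{q^*}(\mu-\rho)$, which tends to zero as $q^*\to q$. Fix $q^*\in\mathcal N_q$ within $\eta$ of $q$. In case (c), take it so close that $\mathcal N_q$ contains a ball around $q^*$ of radius larger than $\|F\|_\infty/a$.

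Let $M^*$ be the model defined by $(q^*,\rho^*)$. Before normalization, its missing part is
$$m^*=K_{q^*}\rho^*=K_{q^*}\mu.$$
By (3), $M^*\in\mathcal M$ satisfies $D(M^*,M_0)=O(\eta)\le\delta$ and $V_{M^*}(\pi)\ge V^+_{0+}-O(\eta)$. The definition of $\ell$ then gives
$$\liminf_{n\to\infty}\mathbb E_{M^*}\widehat V_n\ge V^+_{0+}-\ell-O(\eta). \tag{6}$$

### D.5 Imitating the high-value model

Set $q_N=q^*$ in case (s), and $q_N=q^*+s_NF/a$ in case (c). In both cases $K_{q_N}\mu=m^*$. We also have $K_{q_N}\rho_N\to m^*$:

- In case (s), this holds with all derivatives, because $K_{q^*}\tau_2=0$ and $\kappa_N\to\delta_{r_*}$.
- In case (c),
$$K_{q_N}\rho_N=K_{q^*}\rho+F+aK_{q^*}s_N+\frac Fa\int s_N\rho\,dr.$$
The first two terms sum to $m^*$. By uniform continuity, the last two tend to zero uniformly in $(x,z)$ and in the signs.

Therefore $\Pi_{\rho_N}q_N-q_N\to0$ in $\mathsf Q$. For large $N$, the model $M_N$ defined by $(\Pi_{\rho_N}q_N,\rho_N)$ lies in $U$. Before normalization, its observed law is $(q_N,m^*)+o(1)$, uniformly.

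Fix $n\ge n_0$. In case (s), the law of the data under $M_N$ converges in total variation to their law under $M^*$.

In case (c), the same holds after averaging over the signs. The pairs $(q_N,m^*)$ and $(q^*,m^*)$ have the same normalizer, since $\int s_N=0$. Their likelihood ratio is
$$\prod\Big(1+\frac{s_N(R)\,F(x,z)}{a\,q^*(x,R,z)}\Big),$$
where the product is over the steps with a recorded reward. Its average over the signs equals one whenever those rewards lie in distinct cells. Under $M^*$, that event has probability $1-O(n^2T^2/N)$.

Apply (5) to $M_N$ and let $N\to\infty$. This gives
$$\mathbb E_{M^*}\widehat V_n\le V^-_{0+}+\ell+O(\eta)\qquad\text{for every }n\ge n_0.$$
The model $M^*$ does not depend on $n$. Comparing with (6) yields $2\ell\ge\Delta(M_0)-O(\eta)$, and we let $\eta\downarrow0$.

If the one-step law of $M_0$ does not depend on $x$, run the same argument in the subspaces of functions that do not depend on $x$. ∎

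## E Proofs of the remaining results

**Corollary 5.3.** In $M_0$, let the reward and the next state be independent and uniform, and let each reward be missing independently with probability $p$. Every density for the missing rewards gives a completion of level zero. So $r^\pm_{0+}=\pm p$ and $\Delta(M_0)=2pT$. The first claim follows from Theorem 5.2.

For the second claim, take any model in $\mathcal F^\circ$. For mollifications $\tilde\mu$ of $\mu$, the functions $\tilde\mu\,m/K_q\tilde\mu$ are completions whose levels tend to zero. Their values are eventually at least $pT-O(\eta)$. The true value is at most $-pT+O(\eta)$ by (4). ∎

**Proposition 5.4.** This is the classical discrepancy argument. In each context bin, choose a piecewise constant $\hat\rho\ge0$, and call $\|K_{\hat q}\hat\rho-\hat m\|_\infty$ its misfit. In case (i), minimize the misfit subject to $\hat\rho\le L$. In case (ii), minimize $\|\hat\rho\|_\infty$ subject to a misfit of at most $1/\log n$.

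The bin average of the true $\rho$ has misfit $O(\epsilon_n)$. In case (ii), this is almost surely polynomially small. So in both cases $\hat\rho$ is eventually bounded and its misfit tends to zero. In almost every context, each weak\* limit point solves $K_q\rho=m$ and equals the true $\rho$ by completeness. Hence $\iint r(1+\hat\rho)\hat q\to\bar r$. Bounded convergence and Lemma F.1 finish the proof. ∎

**Corollary 5.5.** Take $T=d=1$ and a model in $\mathcal M_c$ whose one-step law does not depend on the context. Let $Z=S_2$ and $Y=1-O_1$. Let $W=R_1$ if the reward is recorded, and let $W$ be an independent uniform variable on $[-1,1]$ otherwise. Then $(W,Z)$ has density $q+m/2$.

Write $\bar f=\frac12\int f$. After multiplication by the density of $Z$, the conditional means of $f(W)$ and $Y$ given $Z$ are $K_q(f+\bar f\rho)$ and $K_q\rho$. So $f_0=\rho/(1+\bar\rho)$ is a continuous solution of the moment equation.

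If $\mathbb E[f(W)\mid Z]=0$, completeness gives $f=-\bar f\rho$. Averaging gives $\bar f=0$, so $f=0$. The law of $(Y,W,Z)$ therefore belongs to the stated class.

An $L^1$-consistent estimator of $f_0$ would give one of $\rho=f_0/(1-\bar f_0)$. Then $\iint r(1+\hat\rho)\hat q$, clipped to $[-1,1]$, would be consistent for $V(\pi)$ in every such model. This contradicts the last statement of Theorem 5.2 at the $M_0$ used for Corollary 5.3. ∎

## F Auxiliary lemmas

**Lemma F.1 (Transfer).** Let $(q,m)$ and $(q',m')$ be positive observed laws, not necessarily continuous, whose log-ratios are bounded by $\epsilon\le1$. If $\lambda$ is a completion of $(q,m)$ of level $\gamma$, then
$$\lambda'=\lambda\,\frac q{q'}\,\frac{m'}m$$
is a completion of $(q',m')$ of level $\gamma+4\epsilon$. The two mean rewards differ by at most $2\epsilon$. If the bound on the log-ratios holds in every context, then $\|\omega-\omega'\|_1\le T^2\epsilon$.

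*Proof.* We have $K_{q'}\lambda'=m'$ and $e^{-2\epsilon}\lambda\le\lambda'\le e^{2\epsilon}\lambda$. The mean rewards differ by at most
$$\|q-q'\|_1+\|m-m'\|_1\le e^\epsilon-1\le2\epsilon.$$
The kernels of $(S_{t+1},O_t)$ differ by at most the same amount in $L^1$. So the context laws at time $t$ differ by at most $2(t-1)\epsilon$. Sum over $t$. ∎

**Lemma F.2 (Stability).** Suppose that $(q,m)$ has a completion $\lambda_0$ of level $\gamma_0<\gamma$. For $s>0$,
$$|r^\pm_{\gamma+s}-r^\pm_\gamma|\le2s\Big(1+\frac1{\gamma-\gamma_0}\Big).$$
If $(q',m')$ is as in Lemma F.1 and $8\epsilon\le\gamma-\gamma_0$, then the bounds $r^\pm_\gamma$ of the two laws differ by at most $\epsilon\big(10+16/(\gamma-\gamma_0)\big)$.

*Proof.* Put $u=s/(\gamma-\gamma_0)$. The first claim is trivial if $u\ge1$, so let $u<1$. Take a completion with $\rho\le\lambda\le e^{\gamma+s}\rho$, and set $\lambda_1=\min(\lambda,e^\gamma\rho)$. Then $e^{-s}\lambda\le\lambda_1\le\lambda$, so $k=K_q\lambda_1/m$ lies in $[1-s,1]$. The function
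$$\lambda_2=(1-u)\lambda_1+\big[1-(1-u)k\big]\lambda_0$$
is a completion. The bracket lies in $[u,u+s]$, and $\log(1+s/u)\le\gamma-\gamma_0$. So both terms have level $\gamma$, and so does their sum.

Moreover, $\lambda_2\ge(1-u-s)\lambda$, and $\lambda q$ and $\lambda_2q$ have the same mass, which is at most one. Their mean rewards therefore differ by at most $2(u+s)$. This proves the first claim.

By Lemma F.1, the upper bound for $(q',m')$ lies between $r^+_{\gamma-4\epsilon}-2\epsilon$ and $r^+_{\gamma+4\epsilon}+2\epsilon$. Apply the first claim with $s=4\epsilon$. The lower bound is symmetric. ∎
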